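# Logarithmic Regret from Curvature on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms that observe one gradient per round can beat $\sqrt T$ regret when most losses are curved, or when losses that are curved on average arrive at random. We remove the randomness: only time averages of the losses need a quadratic lower bound, and the order may be adversarial. When the averages are over windows of $\tau$ rounds, we give a deterministic algorithm without hyperparameters whose regret is $\tilde O(\sqrt\tau L^2/\mu)$, where $L$ is the Lipschitz constant and $\mu$ is the curvature. Batching pays a factor $\tau$, and we prove that $\sqrt\tau$ is optimal. The algorithm runs in nearly linear time and keeps $\tilde O(\sqrt T)$ worst-case regret. In dimension $d$, the windows can even grow in proportion to time, and we locate the threshold. If averages over $t/q$ rounds near time $t$ are curved, a second algorithm has regret $\mathrm{poly}(d,\log T)$ once $q\gtrsim d\log T$. For $q\lesssim d/\log^2T$, every algorithm can be forced to suffer $\Omega(\sqrt T)$.

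## 1 Extending Stochastic Rates to Adversarial Orders

In online convex optimization, a learner picks a point $w_t$ from a convex set $W$ on each of $T$ rounds. It suffers a convex loss $\ell_t(w_t)$ and observes a subgradient $g_t\in\partial\ell_t(w_t)$. Its *regret* against $u\in W$ is

$$R_T(u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u).$$

For $L$-Lipschitz losses on a set of diameter $B$, the minimax regret is $\Theta(BL\sqrt T)$. If every loss is $\mu$-strongly convex, it falls to $O(L^2\log T/\mu)$ [2].

Single losses are seldom strongly convex, because one data point usually constrains only one direction. Curvature appears after averaging. Cutkosky and Boahen [1] showed that, for stochastic losses, a quadratic lower bound on the *expected* loss gives $O(\log^4T)$ regret with no tuning. MetaGrad obtains fast rates under the Bernstein condition [3, 4], and [5] turned the method of [1] into a black-box reduction. These arguments need the next loss to be curved in expectation given the past. That assumption fails for data that are correlated, seasonal or sorted.

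Later work relaxes it in particular ways. Some analyses tolerate rounds with deficient curvature [6, 7], but give $\sqrt T$ when a constant fraction of rounds is flat. Others treat structured losses on polytopes [8], or smooth losses in uniformly random order [9, 10]. If curvature appears over windows of a known length $\tau$, one can freeze the prediction during each window and obtain $\tilde O(\tau L^2/\mu)$ regret. The usual stability argument for dependent data [11] also pays a factor $\tau$.

In this paper we determine how much the order of the losses matters.

1. **Windows of length $\tau$.** The dimension-free minimax regret for long horizons is $\tilde\Theta(\sqrt\tau L^2/\mu)$. One algorithm attains it without knowing $\tau$, $\mu$, $L$ or $T$ (Theorems 5 and 9(a)).
2. **Windows of length $t/q$.** In dimension $d$, the regret drops from $\sqrt T$ to $\mathrm{poly}(d,\log T)$ at $q=\tilde\Theta(d)$ (Theorems 7 and 9(b)). A learner who sees whole loss functions needs only $q=2$, so this threshold is caused by gradient feedback.

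Section 2 outlines the ideas. Section 3 presents our first algorithm, and Section 4 proves its fast rates. Section 5 treats growing windows, and Section 6 gives the lower bounds. Section 7 contains examples, and Section 8 concludes.

## 2 Overview of Approach

Throughout, $W$ is a closed convex subset of a separable Hilbert space, with diameter $B$ and projection $\Pi$. Each $\ell_t$ is $L$-Lipschitz on $W$, and $\|g_t\|\le L$. We write $\ell_I=\sum_{t\in I}\ell_t$ and assume $T\ge2$. The notation $O$ hides absolute constants, and $\tilde O$ also hides logarithms. Proofs missing from the main text are in the appendix.

A parameter-free algorithm centered at $c$ has regret $\tilde O(L\sqrt n\,\|c-u\|)$ over $n$ rounds. Following [1], we move the center over time, hoping to keep $\|c-u\|\approx1/\sqrt n$. For stochastic losses the average prediction is a good center, because predictions far from $u$ incur regret. In an adversarial order this implication breaks. The learner may follow a flat valley that turns over time, and stay far from $u$ at no cost. We give two remedies.

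The first is to make any movement pay for itself. Let $n$ be a power of two, and let $y=(y_0,\dots,y_{n-1})$ be a path with mean $\bar y$. For $t\ge1$, let $b(t)$ be the largest power of two dividing $t$, and put $t^-=t-b(t)$. The *roughness* of $y$ is the seminorm

$$\rho(y)=\Big(\sum_{t=1}^{n-1}\|y_t-y_{t^-}\|^2\Big)^{1/2}.$$

We build a learner whose regret bound has a negative term of order $L\sqrt n\,\rho(w)$, where $w$ is its own path. Roughness controls displacement at all lags together: the total displacement at lag $\tau$ is $O(\sqrt{n\tau}\,\rho(w))$. Summing one-step movements would give a factor $\tau$ instead. This is the source of the square root in our rate.

The second remedy is to hold a probe point fixed and play it on a small random fraction of rounds. The gradients at the probe drive a cutting-plane method. A cut may wrongly exclude $u$, but then the probe has beaten $u$, and the remaining rounds turn this into negative regret. Only $O(d\log T)$ cuts can occur. Hence some probe survives an entire window, and it becomes the next center.

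## 3 TreeMomentum

Our algorithm calls a subroutine on blocks of length $n=2^{h-1}$. The subroutine stores one gradient sum for each dyadic interval of $\{0,\dots,n-1\}$. Each round lies in $h$ such intervals.

**Algorithm 1: Block$(c,n,\hat L)$**

Set $V=hn\hat L^2$, $\eta=\hat LB/V$, and $S_I=0$ for all dyadic $I$. For $t=0,\dots,n-1$:

1. Set $x_t=c-\eta\sum_{I\ni t}S_I$. Play $w_t=\Pi(x_t)$ and receive $g_t$.
2. Let $e_t$ be the unit vector along $x_t-w_t$, or zero if $x_t=w_t$. Set $\tilde g_t=g_t-\min(0,g_t\cdot e_t)e_t$.
3. Add $\tilde g_t$ to $S_I$ for every $I\ni t$.
4. If $\sum_I\|S_I\|^2\ge3V$, double $\eta$ and reset every $S_I$ to zero.

**Algorithm 2: TreeMomentum**

1. Begin with $\hat L=0$, playing any point of $W$.
2. Whenever $\|g_t\|>\hat L$, discard $g_t$, set $\hat L=2^{\lceil\log_2\|g_t\|\rceil}$, and start a new *run*.
3. A run calls Block with $n=1,2,4,\dots$. The first center is any point of $W$. Each later center is the average prediction of the preceding block.

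The ingredients are known. Multiscale features in time come from work on dynamic regret [12, 13]. The doubling of $\eta$ follows [14], and the treatment of constraints follows [5, 15]. Parameter-free learners that control one-step movement appear in [16]. The new point is the last term of Theorem 1.

### 3.1 Regret Analysis

Define

$$A=A(n,\hat L)=6\hat L\sqrt{nh^3},\qquad \nu=\frac{\hat L}{16}\sqrt{\frac nh}=\frac{A}{96h^2}.$$

Doubling $n$ multiplies $A$ by at most $4$.

**Theorem 1.** *If $c\in W$ and all $\|g_t\|\le\hat L$, then for every path $y$ in $W$, Block satisfies*

$$\sum_{t=0}^{n-1}g_t\cdot(w_t-y_t)\le\hat LB+A\big(\|\bar y-c\|+2\rho(y)\big)-\nu\rho(w).$$

We apply this to an interrupted block by setting its remaining gradients, including a discarded one, to zero.

**Corollary 2.** *On every loss sequence, TreeMomentum has $R_T(u)=O(BL\sqrt T\log^{3/2}T)$.*

*Proof.* The values of $\hat L$ are distinct powers of two below $2L$, so they sum to at most $4L$. Discarded rounds therefore cost at most $4LB$. Each block costs at most $\hat LB+AB$. Sum over blocks and runs. ∎

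The next lemma converts roughness into displacement.

**Lemma 3.** *For every path $y$ and lag $j\ge1$, with sums over $0\le t<n-j$,*

$$\sum_t\|y_{t+j}-y_t\|\le\sqrt{8nj}\,\rho(y),\qquad\sum_t\|y_{t+j}-y_t\|^2\le4hj\,\rho(y)^2.$$

### 3.2 Efficient Implementation

Block needs only the $h$ sums whose intervals contain the current round, together with the scalar $\sum_I\|S_I\|^2$. In $\mathbb R^d$, TreeMomentum therefore uses $O(d\log T)$ memory, and $O(d\log T)$ operations plus one projection per round.

## 4 Logarithmic Regret for Windows of Fixed Length

Divide time into windows $J_i=\{(i-1)\tau+1,\dots,i\tau\}$. Let $(\mathcal F_t)$ be a filtration to which the losses and gradients are adapted.

**Definition 4.** *The losses are $(\mu,\tau,\varepsilon)$-curved at $w^\star\in W$ if, for every $i\ge3$ and every $\mathcal F_{(i-2)\tau}$-measurable $w\in W$,*

$$\frac1\tau\,\mathbb E\big[\ell_{J_i}(w)-\ell_{J_i}(w^\star)\,\big|\,\mathcal F_{(i-2)\tau}\big]\ge\frac\mu2\|w-w^\star\|^2-\varepsilon.$$

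Independent losses whose mean has a quadratic lower bound, as in [1], satisfy this with $\tau=1$ and $\varepsilon=0$. For a deterministic sequence, the condition concerns window averages only, and the order inside each window is unrestricted.

**Theorem 5.** *TreeMomentum has the following guarantees, simultaneously for all $\mu$ and $\tau$.*

*(a) If the losses are $(\mu,\tau,\varepsilon)$-curved at $w^\star$, then*

$$\mathbb E[R_T(w^\star)]\le O\Big(\sqrt\tau\Big(\frac{L^2}\mu+LB\Big)\log^{9/2}T\Big)+\varepsilon T.$$

*(b) If every $\ell_{J_i}/\tau$ is $\mu$-strongly convex on $W$, the same bound with $\varepsilon=0$ holds deterministically for every comparator $u$.*

*(c) If, in (b), each loss is also convex and $\beta$-smooth on the whole space, then*

$$R_T(u)=O\Big(\Big(\frac{L^2}\mu+LB\sqrt{\tau\beta/\mu}\Big)\log^4T\Big).$$

*Proof of (a).* Discarded rounds cost at most $4LB$. Fix a power of two $\hat L<2L$ and a length $n=2^k\le T$. Let $\mathcal B_k$ be the set of rounds up to $T$ spent in the block with these parameters. It is a random interval, possibly empty. Let $c_k$ be its center, $\rho$ the roughness of its predictions, and $R_k$ its regret excluding any discarded round. When $\mathcal B_k\ne\emptyset$, Theorem 1 with a constant path gives

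$$R_k+\nu\rho\le\hat LB+A\|c_k-w^\star\|.\tag{1}$$

Put $\gamma_t(w)=\ell_t(w)-\ell_t(w^\star)$. Pair every $s\in J_{i-2}$ with every $t\in J_i$. Let $Y=\frac1\tau\sum\gamma_t(w_s)$, summed over pairs with $s\in\mathcal B_k$. Both $w_s$ and the event $s\in\mathcal B_k$ are determined before round $s$, so

$$\mathbb E[Y]\ge\frac\mu2\,\mathbb E\sum_{s\in\mathcal B_k}\|w_s-w^\star\|^2-\varepsilon\,\mathbb E|\mathcal B_k|.\tag{2}$$

We next bound $Y$ from above, using $|\gamma_t|\le LB$. Pairs with $t\notin\mathcal B_k$ contribute at most $3\tau LB$. For the others, use $\gamma_t(w_s)\le\gamma_t(w_t)+L\|w_t-w_s\|$. Each $\gamma_t(w_t)$ then has total weight one, except in the first $3\tau$ rounds of the block. The lags lie strictly between $\tau$ and $3\tau$. Lemma 3 gives

$$Y\le R_k+10L\sqrt{n\tau}\,\rho+7\tau LB,\tag{3}$$

where the last term also covers a discarded round.

Multiply (3) by

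$$\theta=\frac{\nu}{10L\sqrt{n\tau}}=\frac{\hat L}{160L\sqrt{h\tau}}\le\frac12$$

and add (1). The roughness cancels. Dividing by $1-\theta$ leaves

$$R_k+\frac\theta{1-\theta}Y\le2A\|c_k-w^\star\|+3\sqrt\tau\hat LB.\tag{4}$$

Let $P_k=\mathbb E\big[2A(2^k,\hat L)\|c_k-w^\star\|\,\mathbf 1\{\mathcal B_k\ne\emptyset\}\big]$. If $\mathcal B_{k+1}\ne\emptyset$, then $\mathcal B_k$ is complete and $c_{k+1}$ is its average prediction. Jensen's inequality and $8Ar\le\frac{\theta\mu n}2r^2+\frac{32A^2}{\theta\mu n}$ yield

$$P_{k+1}\le\frac{\theta\mu}2\,\mathbb E\sum_{s\in\mathcal B_k}\|w_s-w^\star\|^2+\frac{32A^2}{\theta\mu n}.$$

Combining this with (2) and (4),

$$\mathbb E[R_k]+P_{k+1}-P_k\le O\big(\sqrt\tau\,\hat L\,(h^{7/2}L/\mu+B)\big)+\varepsilon\,\mathbb E|\mathcal B_k|.$$

Sum over $k$, using $P_0\le12\hat LB$. Then sum the geometric series in $\hat L$. ∎

*Proof of (b).* The algorithm is deterministic, so we may regard the realized sequence as fixed. Use $u$ in place of $w^\star$, and take

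$$\gamma_t(w)=\tfrac12\ell_t(w)+\tfrac12\ell_t(u)-\ell_t\big(\tfrac{w+u}2\big).$$

This function is nonnegative and $L$-Lipschitz, and it vanishes at $u$. Its window averages are at least $\frac\mu8\|w-u\|^2$, so (2) holds with $\mu/4$ in place of $\mu$. The subgradient inequality at $w_t$, applied to the midpoint, gives

$$g_t\cdot(w_t-u)\ge\ell_t(w_t)-\ell_t(u)+2\gamma_t(w_t).$$

Let $\Sigma\ge0$ be the sum of $\gamma_t(w_t)$ over the rounds counted in $R_k$. Then (1) holds with $\Sigma$ added on the left, and (3) holds with $\Sigma$ in place of $R_k$. Hence $R_k+\theta Y$ is at most the right side of (4). The rest is unchanged. ∎

## 5 Logarithmic Regret for Growing Windows

Theorem 5 gives little when a window is a sizable fraction of the elapsed time. In finite dimension such windows still suffice, and each may have its own minimizer. In this section $W\subset\mathbb R^d$, the losses are fixed in advance, and $L$ is known. By passing to its affine hull, we assume $W$ has nonempty interior.

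**Definition 6.** *The losses have $q$-recurrent curvature $\mu$ with slack $\Gamma\ge0$ if every interval $I\subseteq[1,T]$ with $|I|\ge(\max I)/q$ has a point $w_I\in W$ such that*

$$\ell_I(w)-\ell_I(w_I)\ge\frac\mu2|I|\,\|w-w_I\|^2-\Gamma\qquad\text{for all }w\in W.$$

A *centerpoint* of a convex body is a point of the body such that every halfspace whose boundary passes through it contains at most $3/4$ of the volume. The centroid is one [17], and one can be found by random sampling [18]. For a positive convex function $\Psi$ on $W$, define the convex body

$$\mathcal K(\Psi)=\{(s,su):u\in W,\ 0\le s\le1/\Psi(u)\}\subset\mathbb R^D,\qquad D=d+1.$$

The extra coordinate lets the cutting-plane method work at all distances from the center at once.

Epoch $k$ consists of rounds $2^k,\dots,2^{k+1}-1$. Let $N$ be the least power of two that is at least $6D(k+1)$, and set

$$m=2^k/N,\qquad p=\frac1{512ND},\qquad\lambda=A(m,L).$$

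Let $k_0$ be the least index such that $pm\ge k$ for all $k\ge k_0$. Then $2^{k_0}=O(d^3\log^3(2d))$.

**Algorithm 3: ProbeMomentum**

Play any $c\in W$ before epoch $k_0$. In each epoch $k\ge k_0$:

1. Set $\Psi(u)=\max(LB,\lambda\|u-c\|)$. Split the epoch into $N$ *segments* of length $m$.
2. Start a new *phase* at the beginning of each segment and after each cut. To start a phase, take a centerpoint $(s,sx)$ of $\mathcal K(\Psi)$, set $G=0$, and start a fresh copy of Block$(x,m,L)$. We call $x$ the *probe*.
3. On each round, with probability $1-p$, let Block play and update. Otherwise play $x$ and add $g_t$ to $G$.
4. If $G\cdot(x-u)\ge8D\,\Psi(u)$ for some $u\in W$, make a *cut*: replace $\Psi$ by $u\mapsto\max(\Psi(u),G\cdot(u-x))$.
5. At the end of the epoch, set $c$ to the probe of a segment in which no cut occurred.

The proof shows that such a segment exists. Paying for exploration out of negative regret is an idea from the bandit literature [19].

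**Theorem 7.** *Suppose the losses have $q$-recurrent curvature $\mu$ with slack $\Gamma$, where $q\ge24(d+1)\log_2(2T)$. Then for every $u\in W$, ProbeMomentum satisfies*

$$\mathbb E[R_T(u)]=O\Big(d^5\Big(\frac{L^2}\mu+LB\Big)\log^6T+\Gamma\log T\Big).$$

*On every fixed sequence its expected regret is $\tilde O(d^{3/2}BL\sqrt T)$.*

For comparison, a learner who sees whole loss functions needs only $q=2$. It can compute a point $v_k=w_I$ for epoch $k$, and run Block centered there during the next epoch. By Theorem 1, a complete epoch has regret at most

$$LB+A\|v_k-v_{k-1}\|-\tfrac\mu22^k\|u-v_k\|^2+\Gamma.$$

The triangle inequality through $u$ then gives total regret $\tilde O(L^2/\mu+LB+\Gamma)$.

## 6 Lower Bounds

Both lower bounds come from one construction. The first half of each window carries the curvature, but its gradients vanish unless the learner knows a certain direction. That direction is revealed only in the second half. Splitting a hard function into parts with hidden directions is familiar from distributed and finite-sum optimization [20, 21].

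Let $W=\{(x,z)\in\mathbb R^{d-1}\times\mathbb R:\|x\|\le1,\ |z|\le1\}$. Cover $[1,T]$ by $K$ consecutive windows, each of length at least two. Draw a uniformly random orthonormal sequence $e_1,\dots,e_K$ in $\mathbb R^{d-1}$, and an independent uniform sign $\zeta$. Put $\delta=1/\sqrt K$ and $w^\star=(\delta\sum_ie_i,\zeta)$. In window $i$, let

$$f_t(w)=\begin{cases}\big(\frac\delta8\|w-w^\star\|-\delta+e_i\cdot x\big)_+&\text{in the first half,}\\ (\delta-e_i\cdot x)_+&\text{in the second half.}\end{cases}$$

Finally, let $\ell_t(w)=f_t(w)+\xi_tz$. Given $\zeta$, the $\xi_t$ are independent signs with mean $-\alpha\zeta$, where $\alpha=1/(4\sqrt T)$. We have $L,B\le3$.

Each $f_t$ is convex and nonnegative, and vanishes at $w^\star$. The two cases sum to at least $\frac\delta8\|w-w^\star\|$, and each half contains at least a third of its window. So for every window $J$,

$$f_J(w)\ge\frac{|J|}{72\sqrt K}\|w-w^\star\|^2.\tag{5}$$

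**Lemma 8.** *If $d\ge160K\ln T$, every randomized algorithm has $\mathbb E[R_T(w^\star)]\ge\sqrt T/8$.*

*Proof.* Consider an ideal game in which $f_t$ is replaced by zero in all first halves. There, a query $(x,z)$ in the first half of window $i$ is independent of $e_i$ given $e_1,\dots,e_{i-1}$. Conditionally, $e_i$ is uniform on the unit sphere of a space of dimension $d-i\ge d/2$. Hence

$$\Pr(e_i\cdot x>\delta/2)\le e^{-d/(16K)}\le T^{-10}.$$

If $e_i\cdot x\le\delta/2$, the true $f_t$ vanishes near the query. The real and ideal games therefore agree with probability at least $1-T^{-9}$.

In the ideal game, $\zeta$ affects the feedback only through the signs $\xi_t$. Their laws under $\zeta=\pm1$ have relative entropy at most $3T\alpha^2$. By Pinsker's inequality, their total variation distance is below $1/3$. Thus in the real game $\mathbb E[\zeta z_t]\le1/3+2T^{-9}\le1/2$. Since $f_t\ge0=f_t(w^\star)$, round $t$ has expected regret at least $\alpha\,\mathbb E[1-\zeta z_t]\ge\alpha/2$. ∎

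**Theorem 9.** *The following hold for every randomized algorithm, with $L,B\le3$.*

*(a) Let $\tau\ge2$, $K\ge1$, $\mu=1/(36\sqrt K)$ and $d\ge160K\ln(K\tau)$. There are $(\mu,\tau,0)$-curved losses for which $\mathbb E[R_T(w^\star)]\ge\sqrt\tau/(288\mu)$ for all $T\ge K\tau$.*

*(b) Let $1\le q\le d/(1760\ln^2T)$ and $\mu=1/(144\sqrt d)$. There is a fixed sequence with $q$-recurrent curvature $\mu$ and slack $13\ln T/\mu$ on which the expected regret is at least $\sqrt T/16$.*

With the curvature and slack of part (b), Theorem 7 gives regret $O(d^{11/2}\log^6T)$ as soon as $q\ge24(d+1)\log_2(2T)$.

*Proof.* (a) Use the construction with $K$ windows of length $\tau$, followed by the losses $\|w-w^\star\|$. Put $\zeta$ and the $e_i$ in $\mathcal F_0$. The term $\xi_t(z-\zeta)$ has conditional mean $\alpha(1-\zeta z)\ge0$, so (5) gives Definition 4. Lemma 8 gives regret $\sqrt{K\tau}/8$ by time $K\tau$, and later rounds cannot reduce it.

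(b) Give the window starting at round $s$ length $\max(2,\lfloor s/(4q)\rfloor)$. Starting times grow by a factor of at least $1+1/(8q)$. Hence $K\le11q\ln T\le d$, and Lemma 8 applies.

Let $I$ be as in Definition 6, and write $r=\|w-w^\star\|$. If $|I|\ge8$, each window meeting $I$ has length at most $|I|/4$, so complete windows cover at least half of $I$. Then (5) gives $f_I(w)\ge\mu|I|r^2$. If $|I|<8$, trivially $f_I(w)\ge\mu|I|r^2-1$.

By Hoeffding's inequality, with probability at least $1-2T^{-10}$, all intervals and all $w$ satisfy

$$\sum_{t\in I}\xi_t(z-\zeta)\ge-r\sqrt{24|I|\ln T}\ge-\frac\mu2|I|r^2-\frac{12\ln T}\mu.$$

On this event Definition 6 holds with $w_I=w^\star$. Its complement contributes at most $18T^{-9}\le\sqrt T/16$ to the expected regret. Some realization in the event therefore has expected regret at least $\sqrt T/16$. ∎

## 7 Examples of Curvature on Average

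**Passes over a data set.** Suppose the average of $\tau$ losses has a quadratic lower bound. Repeated passes over them, in any orders, satisfy Definition 4 with $\varepsilon=0$.

**Markov data.** Let $\ell_t=f(\cdot,X_t)$ for a Markov chain with mixing time $t_{\rm mix}$, and suppose the stationary mean loss has a quadratic lower bound. After $\tau=t_{\rm mix}\lceil\log_2T\rceil$ steps, the chain is within $1/T$ of stationarity in total variation. So Definition 4 holds with $\varepsilon=2LB/T$, and the expected regret is $\tilde O(\sqrt{t_{\rm mix}}L^2/\mu)$. This extends the median example of [1] to dependent data.

**Persistent excitation.** Let $\ell_t(w)=\frac12(a_t\cdot w-y_t)^2$ with $\|a_t\|\le1$ and arbitrary bounded labels. If $\frac1\tau\sum_{t\in J_i}a_ta_t^\top\succeq\mu I$ for every $i$, Theorem 5(c) gives regret $\tilde O(L^2/\mu+LB\sqrt{\tau/\mu})$ without storing a matrix.

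**Generic sequences.** With full information, a random linear term stabilizes the leader, as in [22]. Theorem 1 carries this effect over to one gradient per round, with no tuning.

**Proposition 10.** *Let $W\subset\mathbb R^d$, and fix convex $f_1,f_2,\dots$ with uniformly bounded Lipschitz constants and reported subgradients. For almost every $v\in\mathbb R^d$, the regret of TreeMomentum on $\ell_t(w)=f_t(w)+v\cdot w$ is at most $C\log^7T$ for all $T$, with $C$ independent of $T$.*

## 8 Conclusions and Open Problems

Fast rates from gradient feedback do not require randomly ordered data. Without reference to dimension, averaging over $\tau$ rounds costs a factor $\sqrt\tau$. In dimension $d$, it is enough for curvature to recur about $d$ times per doubling of time, and substantially fewer recurrences do not suffice.

Several questions remain. The threshold in $q$ is tight up to logarithms, but the factor $d^5$ in Theorem 7 is probably loose. ProbeMomentum also needs $L$, randomization and a fixed loss sequence. We do not know whether the second term in Theorem 5(c) is optimal. Our results cover quadratic lower bounds rather than the whole acutely convex class of [1], and versions for that class and for the Bernstein condition would be interesting. Finally, our constants and powers of $\log T$ are too large to predict practical performance.

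## A Theorems from the Literature

- **Grünbaum [17].** A halfspace whose boundary contains the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
- **Spherical caps [23].** If $\omega$ is uniform on the unit sphere of $\mathbb R^M$ and $\|x\|\le1$, then $\Pr(\omega\cdot x>r)\le e^{-Mr^2/2}$ for $r\ge0$.
- **Bernstein [24].** A sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $v$, exceeds $\sqrt{2vx}+bx$ in absolute value with probability at most $2e^{-x}$.
- **Hoeffding [24].** A sum of $n$ independent signs deviates from its mean by more than $\sqrt{2nx}$ with probability at most $2e^{-x}$.

## B Remaining Proofs

### B.1 Proof of Theorem 1

Regard $S=(S_I)$ as one vector, with $\|S\|^2=\sum_I\|S_I\|^2$. Let $G_t$ have component $\tilde g_t$ at each $I\ni t$, and zero elsewhere.

**Constraints.** Clearly $\|\tilde g_t\|\le\|g_t\|$, so $\sum_t\|G_t\|^2\le V$. For $y\in W$ we have $e_t\cdot(w_t-y)\ge0$ and $\tilde g_t\cdot e_t\ge0$. Therefore

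$$g_t\cdot(w_t-y)\le\tilde g_t\cdot(w_t-y)\le\tilde g_t\cdot(x_t-y).\tag{6}$$

**Stages.** The resets divide the block into stages $j=0,\dots,r$, of which the last may be empty. Stage $j$ uses $\eta_j=2^j\hat LB/V$. Let $S^j$ be the sum of its vectors $G_t$. Then $\|S^j\|\le\sqrt{3V}+\sqrt V\le3\sqrt V$, and $\|S^j\|^2\ge3V$ for $j<r$. Expanding the square gives

$$\sum_{t\in\text{stage }j}\tilde g_t\cdot(x_t-c)=\frac{\eta_j}2\Big(\sum_{t\in\text{stage }j}\|G_t\|^2-\|S^j\|^2\Big).$$

This is at most $-\eta_jV$ for $j<r$, and at most $\eta_rV/2$ for $j=r$. Hence

$$\sum_t\tilde g_t\cdot(x_t-c)\le\hat LB-\eta_rV/2.\tag{7}$$

By (6), the left side is at least $-n\hat LB$, so $2^r\le2n+2$. This forces $r\le h$ when $n\ge2$, and $r\le h$ is trivial when $n=1$. Thus $\|\sum_tG_t\|\le3(r+1)\sqrt V\le A$.

**The comparator.** For $s\ge1$, let $I_s=[s,s+b(s))$. These are distinct dyadic intervals. Telescoping along $t,t^-,(t^-)^-,\dots,0$ gives

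$$y_t=y_0+\sum_{s:\,t\in I_s}(y_s-y_{s^-}).\tag{8}$$

So $y_t-c=\sum_{I\ni t}\Theta_I$ for a vector $\Theta$ with $\|\Theta\|\le\|y_0-c\|+\rho(y)$. Averaging (8) and using $\sum_sb(s)^2\le n^2$ gives $\|\bar y-y_0\|\le\rho(y)$. Consequently

$$\sum_t\tilde g_t\cdot(c-y_t)=-\Big\langle\sum_tG_t,\Theta\Big\rangle\le A\big(\|\bar y-c\|+2\rho(y)\big).\tag{9}$$

**The learner's roughness.** Fix a nonempty stage $j$, ending at round $t_j$. For all $t$, define

$$z_t=\sum_{I\ni t}\ \sum_{s\in I,\ s<t,\ s\in\text{stage }j}\tilde g_s,\qquad z_t^j=z_t\,\mathbf 1\{t\le t_j\}.$$

Then $x_t=c-\sum_j\eta_jz^j_t$.

Suppose $b(t)=2^i$. A dyadic interval of length at most $2^i$ that contains $t$ or $t^-$ starts at that round, and contributes nothing. Each longer dyadic interval contains both rounds or neither. Therefore

$$z_t-z_{t^-}=(h-1-i)\,S^j_{[t^-,t)}.$$

The intervals $[t^-,t)$ are distinct, so $\rho(z)^2\le h^2\|S^j\|^2\le9h^2V$.

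Truncation at $t_j$ can enlarge only the increments with $t^-\le t_j<t$. There are at most $h$ of these. Each has norm $\|z_{t^-}\|\le\sqrt{3hV}$, because $\|S\|^2<3V$ at the start of every round. Hence $\rho(z^j)\le4h\sqrt V$. Projection is nonexpansive, so

$$\rho(w)\le\rho(x)\le\sum_j\eta_j\rho(z^j)\le8h\sqrt V\,\eta_r.$$

This says $\eta_rV/2\ge\nu\rho(w)$. Combining it with (6), (7) and (9) proves the theorem. ∎

### B.2 Proof of Lemma 3

By (8), $y_{t+j}-y_t$ is a signed sum of those increments $y_s-y_{s^-}$ for which $I_s$ contains exactly one of $t$ and $t+j$. Each $s$ occurs for at most $2\min(j,b(s))$ values of $t$. There are $n/2^{i+1}$ indices with $b(s)=2^i$, so

$$\sum_s\min(j,b(s))^2\le\frac n2\sum_{i\ge0}\min(j^22^{-i},2^i)\le2nj.$$

Cauchy–Schwarz gives the first bound. For the second, each signed sum has at most $2h$ terms, and each $s$ occurs at most $2j$ times. ∎

### B.3 Proof of Theorem 5(c)

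Use $\gamma_t$ and $\Sigma$ from part (b). The function $\gamma_t$ is the sum of a $\beta/2$-smooth function and a concave function, so

$$\gamma_t(w+\delta)+\gamma_t(w-\delta)\le2\gamma_t(w)+\tfrac\beta2\|\delta\|^2.$$

It is nonnegative on the whole space, so we may drop the second term on the left.

Consider a complete block with $n\ge n_0:=3072^2\log_2^5(2T)\,\tau\beta/\mu$. Pair each of its rounds $s$ with all rounds $t$ of the nearest window lying wholly in the block. Then $|t-s|<2\tau$, and each $t$ is in at most $3\tau$ pairs. By Lemma 3,

$$\frac{\mu n}8\|c_{k+1}-u\|^2\le\frac1\tau\sum_{\text{pairs}}\gamma_t(w_s)\le6\Sigma+8\beta h\tau\rho^2.$$

Taking square roots and using $n\ge n_0$,

$$4A\|c_{k+1}-u\|\le4A\sqrt{\frac{48\Sigma}{\mu n}}+32A\rho\sqrt{\frac{\beta h\tau}{\mu n}}\le\Sigma+\frac{192A^2}{\mu n}+\nu\rho.$$

Add this to (1), with $\Sigma$ on its left side as in part (b):

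$$R_k+4A\|c_{k+1}-u\|\le\hat LB+A\|c_k-u\|+O(\hat L^2h^3/\mu).$$

These inequalities telescope, and (1) covers a final incomplete block. The blocks shorter than $n_0$ and the initial term cost $O(\hat LB\sqrt{n_0}\log^{3/2}T)$. Summing over runs finishes the proof. ∎

### B.4 Proof of Theorem 7

Fix an epoch $k\ge k_0$ with center $c$, and put $n=2^k$. Pad an incomplete final epoch with zero losses.

**There are few cuts.** A cut intersects the current body $\mathcal K$ with $\{\phi\le1\}$, where $\phi(s,y)=G\cdot(y-sx)$. This linear function vanishes at the centerpoint. The test in step 4 supplies a point of $\mathcal K$ with $\phi\le-8D$. Contracting toward that point with ratio $8D/(8D+1)$ maps $\mathcal K\cap\{\phi\le1\}$ into $\mathcal K\cap\{\phi\le0\}$. So each cut multiplies the volume by at most

$$\tfrac34\big(1+\tfrac1{8D}\big)^D\le e^{-1/8}.$$

On the initial body $\mathcal K_0$ we have $s\le1/(LB)$, and hence $\phi\le n$ for every cut. Since $0\in\mathcal K_0$, the set $\mathcal K_0/n$ survives all cuts. The number of cuts is therefore at most $8D\ln n<N$. Thus some segment has no cut, and there are at most $2N$ phases.

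**Probes stay close.** Fix $u$. Let $\psi_0$ and $\psi$ be the initial and final values of $\Psi(u)$ in the epoch. Let $(s,sx)$ be a centerpoint of the current body, and let $s_{\max}\ge1/\psi$ be the largest first coordinate in that body. Contracting toward a point attaining $s_{\max}$, with ratio $1-s/s_{\max}$, maps the body into its part with first coordinate at least $s$. So $(1-s/s_{\max})^D\le3/4$, which gives $s\ge s_{\max}/(4D)$. It follows that $\lambda\|x-c\|\le1/s\le4D\psi$, and

$$\lambda\|x-u\|\le5D\psi.\tag{10}$$

**Sampling is accurate.** Let $\chi_t$ indicate a probe round. Take any subinterval $J$ of a segment $I$. Let $y$ be the probe in force at the start of $J$ or, when Definition 6 applies to $I$, the point $w_I$. Condition on the earlier coins and apply Bernstein's inequality with exponent $3k$, using $pm\ge k$. By a union bound, with probability at least $1-4/n^2$, all such $J$ and $y$ satisfy

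$$\Big|\sum_{t\in J}(\chi_t-p)\big(\ell_t(u)-\ell_t(y)\big)\Big|\le6L\sqrt{pmk}\,\|u-y\|\le\frac\lambda{10D}\|u-y\|.\tag{11}$$

Assume this event. When $y$ is a probe, the right side is at most $\psi/2$ by (10).

**A baseline bound.** In each phase, the probe rounds have regret at most $G\cdot(x-u)\le8D\psi+LB$, since the test had not succeeded before the last probe. By Theorem 1 and (10), the other rounds have regret at most $LB+5D\psi$. Since $LB\le\psi$, these bounds sum over all phases to at most $28ND\psi\le\psi/(16p)$. We improve this bound on the epoch's regret $R$ in two ways.

**Gain from a cut.** If $\psi>\psi_0$, then $\psi=G\cdot(u-x)$ for some phase. In that phase put $\delta_t=\ell_t(u)-\ell_t(x)$. Convexity gives $\sum\chi_t\delta_t\ge\psi$, so (11) implies

$$\sum(1-\chi_t)\delta_t=\frac{1-p}p\sum\chi_t\delta_t-\frac1p\sum(\chi_t-p)\delta_t\ge\frac\psi{4p}.$$

Block has regret at most $LB$ against its own center $x$. Hence, whether or not $\psi>\psi_0$,

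$$R\le\frac\psi{16p}-\frac{\psi-\psi_0}{4p}\le\frac{\psi_0}{16p}.\tag{12}$$

**Gain from the segment without a cut.** Suppose the epoch is complete. Let $I$ be the segment chosen in step 5, and $c'$ its probe. The assumption on $q$ gives $q\ge2N$, so Definition 6 applies to $I$. Put

$$\Delta(y)=\ell_I(y)-\ell_I(w_I)+\Gamma\ \ge\ \frac{\mu m}2\|y-w_I\|^2.$$

The segment is a single phase. Comparing its copy of Block with $w_I$, and using (11), gives

$$R\le\frac\psi{16p}+2\lambda\|u-w_I\|-\frac{\Delta(u)}2+\Gamma.\tag{13}$$

No cut occurred in $I$, so $\sum_{t\in I}\chi_t(\ell_t(c')-\ell_t(u))\le8D\psi$. With (11), this gives

$$\Delta(c')-\Delta(u)\le9D\psi/p.\tag{14}$$

Average (13) with the first bound in (12). The coefficient of $\psi$ becomes $-1/(16p)$, and (14) eliminates it:

$$R\le\frac{\psi_0}{8p}+\lambda\|u-w_I\|-\frac{\Delta(c')+\Delta(u)}{144D}+\Gamma.$$

**Telescoping.** Let $a_k=\lambda/(8p)$. From one epoch to the next, exactly one of $N$ and $m$ doubles, so $a_{k+1}\le4a_k$. The triangle inequality through $w_I$ yields

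$$R+a_{k+1}\|c'-u\|\le a_k\|c-u\|+\frac{LB}{8p}+\Gamma+\sum_{y\in\{c',u\}}\Big(5a_k\|y-w_I\|-\frac{\Delta(y)}{144D}\Big).$$

By the quadratic lower bound on $\Delta$, the last sum is $O(Da_k^2/(\mu m))=O(d^5k^5L^2/\mu)$. Also $1/p=O(d^2k)$.

If (11) fails, the left side is $O(n^2LB)$, because $ND\le m$. This adds $O(LB)$ in expectation. The rounds before epoch $k_0$ and the initial term $a_{k_0}B$ cost $O(d^4LB)$. A final incomplete epoch is covered by (12). Summing over $k\le\log_2T$ proves the first claim.

For the second claim, (12) uses no curvature, and $a_k=O(d^{3/2}k^2L\,2^{k/2})$. The early rounds cost at most $LB\min(T,2^{k_0})\le LB\sqrt{2^{k_0}T}$. ∎

### B.5 Proof of Proposition 10

For a complete block, let $\mathcal E(y)=\sum_t\ell_t(y_t)+2A\rho(y)$ on paths in $W$. Let $y^*$ minimize $\mathcal E$, and put $\Delta(y)=\mathcal E(y)-\mathcal E(y^*)$. With $\kappa=2A/\nu=192h^2$ and $\Lambda=10\kappa A$, define

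$$\Omega=\max_{y,y'}\ \Lambda\|\bar y-\bar y'\|-\Delta(y)-\Delta(y')\ \ge0.$$

Let $R$ be the block's regret against the constant path $u$, and set $X=R+\Delta(u)$. Theorem 1, applied to $y^*$, gives

$$X+\nu\rho(w)\le M:=\hat LB+A\|\bar y^*-c\|.$$

Hence $\Delta(w)=X+2A\rho(w)\le\kappa M-(\kappa-1)X$, and so $X\le2M-\Delta(w)/\kappa$. Both $\Lambda\|\bar y^*-u\|$ and $\Lambda\|\bar w-u\|$ are at most $\Omega+\Delta(w)+\Delta(u)$. Therefore

$$R+8A\|\bar w-u\|\le2\hat LB+2A\|c-u\|+\Omega/\kappa.\tag{15}$$

Now let $v$ and $Z$ be independent standard Gaussian vectors. Write $\mathcal E(y)=\mathcal E_0(y)+nv\cdot\bar y$, and define the convex function $\varphi(a)=\max_y(-a\cdot\bar y-\mathcal E_0(y))$. Then $\Omega=\max_{\|e\|=1}\Phi(\Lambda e)$, where

$$\Phi(\xi)=\varphi(nv+\xi)+\varphi(nv-\xi)-2\varphi(nv).$$

The function $\Phi$ is convex and even, and $\mathbb E|Z\cdot e|\ge1/2$. Two applications of Jensen's inequality give

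$$\Phi(\Lambda e)\le\mathbb E_Z\Phi\big(2\Lambda(Z\cdot e)e\big)\le\mathbb E_Z\Phi(2\Lambda Z).$$

Since $\mathbb E\max_{w\in W}(-Z\cdot w)\le B\sqrt d$, we obtain

$$\mathbb E\,\Omega\le2\,\mathbb E\big[\varphi\big(\sqrt{n^2+4\Lambda^2}\,Z\big)-\varphi(nZ)\big]\le4\Lambda^2B\sqrt d/n.$$

Thus $\mathbb E[\Omega/\kappa]=O(h^5\hat L^2B\sqrt d)$.

Fix a starting round and a value of $\hat L$. For the blocks of the corresponding schedule, $\sum_k\Omega_k/(\kappa_k(k+1)^7)$ has finite expectation, so it is finite for almost every $v$. There are countably many such choices, so this holds for all of them simultaneously.

Since the gradients are bounded, the algorithm has a last run, unless all gradients vanish and there is no regret. Earlier runs contribute a constant. In the last run, (15) telescopes and Theorem 1 covers the incomplete block. The regret is therefore at most $C\log^7T$. ∎
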